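# A short convergence proof for a modified inertial shrinking projection method for inclusion problems and quasi-nonexpansive multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the strong convergence theorem of Cholamjiak, Pholasa and Suantai (2018). Their method seeks a zero of $A+B$ that is also a fixed point of $T$ in a real Hilbert space. Here $A$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone, $T$ is a quasi-nonexpansive multivalued mapping with $Tp=\{p\}$ at its fixed points, and a solution is assumed to exist. The proof consists of one estimate and two short steps, and it makes no use of weak convergence. It requires that $I-T$ be closed at $0$, that the inertial parameters be bounded, that the step sizes lie in $(0,2\alpha]$, and that the step sizes and relaxation parameters be nondegenerate along a subsequence. No summability condition is needed. The same estimate also proves their weak convergence theorem, for which summability, demiclosedness and the original step size and relaxation conditions are kept.

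**Keywords** Shrinking projection method · Inertial method · Forward–backward algorithm · Inclusion problem · Quasi-nonexpansive mapping

**Mathematics Subject Classification** 47J25 · 47H04 · 47H05 · 47H10

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We write $CB(H)$ for the nonempty closed bounded subsets of $H$ and $K(H)$ for the nonempty compact ones. With $d(x,D)=\inf_{y\in D}\|x-y\|$, the Hausdorff distance on $CB(H)$ is

$$d_H(D,E)=\max\Big\{\sup_{x\in D}d(x,E),\ \sup_{y\in E}d(y,D)\Big\}.$$

A mapping $T:H\to CB(H)$ has the fixed point set $F(T)=\{p:p\in Tp\}$. It is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and

$$d_H(Tx,Tp)\le\|x-p\|\qquad(x\in H,\ p\in F(T)).$$

Following Cholamjiak and Cholamjiak (2016), it is *hybrid* if

$$3d_H(Tx,Ty)^2\le\|x-y\|^2+d(y,Tx)^2+d(x,Ty)^2\qquad(x,y\in H).\tag{1.1}$$

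We call $I-T$ *demiclosed at $0$* if $x_n\rightharpoonup q$, $w_n\in Tx_n$ and $x_n-w_n\to0$ together imply $q\in Tq$. If this implication is required only when $x_n\to q$, we call $I-T$ *closed at $0$*.

The inclusion problem for $A:H\to H$ and $B:H\to2^H$ asks for a point $x$ with $0\in Ax+Bx$. Its classical solver is the forward–backward iteration (Lions and Mercier 1979; Passty 1979)

$$x_{n+1}=J_r^B(x_n-rAx_n),\qquad J_r^B=(I+rB)^{-1}.$$

Alvarez and Attouch (2001) added the inertial term $\theta_n(x_n-x_{n-1})$ to the proximal point method, and Lorenz and Pock (2015) studied an inertial forward–backward method. In general these methods converge only weakly. Takahashi et al. (2008) obtained norm convergence for nonexpansive mappings by projecting a fixed anchor onto a decreasing sequence of convex sets. This is the shrinking projection method.

In 2018, Cholamjiak, Pholasa and Suantai combined these techniques with the SP iteration of Phuengrattana and Suantai (2011) to find a point of

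$$S=(A+B)^{-1}(0)\cap F(T).$$

Starting from $x_0,x_1\in H$, their method computes

$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n\in\alpha_ny_n+(1-\alpha_n)Ty_n,\\
v_n=\beta_nz_n+(1-\beta_n)J^B_{r_n}(z_n-r_nAz_n),
\end{cases}\tag{1.2}$$

and then

$$\begin{cases}
C_{n+1}=\{z\in C_n:\|v_n-z\|^2\le\|x_n-z\|^2+2\theta_n^2\|x_n-x_{n-1}\|^2-2\theta_n\langle x_n-z,x_{n-1}-x_n\rangle\},\\
x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}\tag{1.3}$$

They assume that $A$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone and $S\neq\emptyset$. The mapping $T$ is quasi-nonexpansive and satisfies Condition (A) of Section 2, and $I-T$ is demiclosed at $0$. The parameters satisfy $0\le\theta_n\le\theta<1$, $\alpha_n,\beta_n\in[0,1]$, $r_n\in(0,2\alpha)$ and

- (i) $\sum_n|\theta_n|\,\|x_n-x_{n-1}\|<\infty$;
- (ii) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;
- (iii) $\limsup\beta_n<1$;
- (iv) $0<\liminf r_n\le\limsup r_n<2\alpha$.

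Their main result, Theorem 3.4 of Cholamjiak et al. (2018), states that $x_n\to P_Sx_1$. Their Theorem 3.3 gives weak convergence to a point of $S$ when (1.3) is replaced by $x_{n+1}=v_n$. The proof of the main result has five steps. It relies on two forward–backward lemmas of López et al. (2012), Browder's demiclosedness principle, an Opial-type lemma, and the closedness and convexity of $F(T)$.

Several ideas that shorten proofs of this kind are known. Kimura and Takahashi (2009) first obtain convergence of the iterates from Mosco convergence of the sets, and then need their coefficient condition only along a subsequence. Bauschke et al. (2012) showed that closedness can replace demiclosedness in a projection method for quasi-nonexpansive mappings. Zhou et al. (2020) allow any bounded inertial parameters in a shrinking projection method for split problems.

The closest general results we know are those of Chancelier (2009), which builds on Bauschke and Combettes (2001), and of Uba (2026), which allows bounded inertia and a vanishing error in the definition of $C_{n+1}$. Both concern single-valued mappings. Both also assume a property of the mappings, coherence and the NST-condition respectively, that would still have to be proved for the composite step (1.2).

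In this work, we prove the theorem directly from one estimate and two short steps. The only results quoted in that proof are the projection theorem and Minty's theorem, both of which are already needed to define the iteration. We claim no novelty for the individual devices. The contribution is an arrangement in which none of the auxiliary results above is needed, and Remark 3.6 compares it with the earlier arguments. We also derive the weak convergence theorem, the results for hybrid mappings, and two applications.

## 2 Preliminaries and lemmas

Expanding the squares gives, for $x,y\in H$ and $t\in[0,1]$,

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

An operator $A:H\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in H).$$

By the Cauchy–Schwarz inequality, such an operator is $1/\alpha$-Lipschitz. An operator $B:H\to2^H$ is *monotone* if $\langle b-b',u-u'\rangle\ge0$ whenever $b\in Bu$ and $b'\in Bu'$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

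**Lemma 2.1** (Projection theorem; see Bauschke and Combettes 2011) *If $C\subset H$ is nonempty, closed and convex, then each $x\in H$ has a unique nearest point $P_Cx$ in $C$, and*

$$\|c-P_Cx\|^2\le\|c-x\|^2-\|P_Cx-x\|^2\qquad(c\in C).$$

**Lemma 2.2** (Minty 1962) *If $B$ is maximal monotone and $r>0$, then $J_r^B$ is single-valued and defined on all of $H$.*

**Lemma 2.3** *Let $B$ be maximal monotone and $b_n\in Bu_n$. If $b_n\to b$, and $u_n$ converges to $u$ strongly or weakly, then $b\in Bu$.*

*Proof* For $b'\in Bu'$, passing to the limit in $\langle b_n-b',u_n-u'\rangle\ge0$ gives $\langle b-b',u-u'\rangle\ge0$. Maximality then gives $b\in Bu$. □

**Condition (A)** This is the requirement that $d(x,Tp)=\|x-p\|$ for all $x\in H$ and $p\in F(T)$. Taking $x\in Tp$ shows that it is equivalent to $Tp=\{p\}$ for all $p\in F(T)$.

## 3 Main results

We make the following standing assumptions.

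**(H)** The mapping $T:H\to CB(H)$ is quasi-nonexpansive and satisfies Condition (A), $A$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone, and $S\ne\emptyset$. The parameters satisfy $\theta_n\in\mathbb R$, $\alpha_n,\beta_n\in[0,1]$ and $r_n\in(0,2\alpha]$.

Put $u_n=J_{r_n}^B(z_n-r_nAz_n)$. Then the last two lines of (1.2) say that, for some $w_n\in Ty_n$ and $b_n\in Bu_n$,

$$z_n=\alpha_ny_n+(1-\alpha_n)w_n,\qquad u_n+r_nb_n=z_n-r_nAz_n,\qquad v_n=\beta_nz_n+(1-\beta_n)u_n.\tag{3.1}$$

The choice of $w_n$ in $Ty_n$ is arbitrary.

**Lemma 3.1** *Assume (H), and let $y_n$ be any point of $H$. For every $p\in S$, the points in (3.1) satisfy*

$$\|v_n-p\|^2+\alpha_n(1-\alpha_n)\|y_n-w_n\|^2+(1-\beta_n)R_n\le\|y_n-p\|^2,\tag{3.2}$$

*where $R_n=r_n^2\|b_n+Ap\|^2+r_n(2\alpha-r_n)\|Az_n-Ap\|^2\ge0$.*

*Proof* By Condition (A), $\|w_n-p\|=d(w_n,Tp)\le d_H(Ty_n,Tp)\le\|y_n-p\|$. Hence (2.1) gives

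$$\|z_n-p\|^2\le\|y_n-p\|^2-\alpha_n(1-\alpha_n)\|y_n-w_n\|^2.\tag{3.3}$$

Next, write the middle equation of (3.1) as

$$(u_n-p)+r_n(b_n+Ap)=(z_n-p)-r_n(Az_n-Ap)$$

and take squared norms. The cross term on the left is nonnegative, because $b_n\in Bu_n$ and $-Ap\in Bp$. The cross term on the right is at most $-2\alpha r_n\|Az_n-Ap\|^2$. Therefore

$$\|u_n-p\|^2\le\|z_n-p\|^2-R_n.\tag{3.4}$$

By (2.1), it follows that $\|v_n-p\|^2\le\|z_n-p\|^2-(1-\beta_n)R_n$. Combining this with (3.3) proves (3.2). □

We treat weak convergence first. The main result, Theorem 3.3, does not depend on it.

**Theorem 3.2** *Assume (H), and let $I-T$ be demiclosed at $0$. Let $\{x_n\}$ be generated from $x_0,x_1\in H$ by (1.2) and $x_{n+1}=v_n$. If (i)–(iv) hold, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof* By (i), the numbers $\varepsilon_n=\|y_n-x_n\|$ are summable. For each $p\in S$, Lemma 3.1 gives

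$$\|x_{n+1}-p\|\le\|y_n-p\|\le\|x_n-p\|+\varepsilon_n.$$

Thus $\|x_n-p\|+\sum_{k\ge n}\varepsilon_k$ is nonincreasing, so $\|x_n-p\|$ and $\|y_n-p\|$ converge to a common limit. Fix $p\in S$. Then (3.2) and (ii)–(iv) give

$$y_n-w_n\to0,\qquad b_n\to-Ap,\qquad Az_n\to Ap.$$

In particular, $z_n-y_n\to0$ and $z_n-u_n=r_n(b_n+Az_n)\to0$.

Suppose that $x_n\rightharpoonup q$ along a subsequence. Along it, $y_n$, $z_n$ and $u_n$ also converge weakly to $q$. Demiclosedness gives $q\in Tq$, and Lemma 2.3 gives $-Ap\in Bq$. Moreover $Aq=Ap$, because along the subsequence

$$\alpha\|Az_n-Aq\|^2\le\langle Az_n-Aq,z_n-q\rangle\to0.$$

Hence $q\in S$.

If $q'$ is another weak subsequential limit, then $q'\in S$ too, and so

$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Comparing the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $\{x_n\}$ thus has exactly one weak subsequential limit, and so converges weakly to it. □

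**Theorem 3.3** *Assume (H), and let $I-T$ be closed at $0$. Let $C_1$ be a closed convex set containing $S$, for example $C_1=H$. Suppose that*

$$\sup_n|\theta_n|<\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\ \alpha_n(1-\alpha_n)(1-\beta_n)r_n>0.\tag{3.5}$$

*Then, for all $x_0,x_1\in H$, the sequence $\{x_n\}$ given by (1.2) and (1.3) is well defined. It converges strongly to the unique point $P_Sx_1$ of $S$ nearest to $x_1$.*

*Proof* Since $y_n-x_n=\theta_n(x_n-x_{n-1})$, the inequality in (1.3) is exactly

$$\|v_n-z\|^2\le\|y_n-z\|^2+\|y_n-x_n\|^2.\tag{3.6}$$

The terms $\|z\|^2$ cancel, so (3.6) is an affine inequality in $z$. By Lemma 3.1, it holds for all $z\in S$. By induction, every $C_n$ is closed, convex and contains $S$, so the iteration is well defined.

**Step 1** *The sequence converges.* For $n\ge2$, Lemma 2.1 gives

$$\|c-x_n\|^2\le\|c-x_1\|^2-\|x_n-x_1\|^2\qquad(c\in C_n).\tag{3.7}$$

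Taking $c\in S$ shows that $\|x_n-x_1\|$ is bounded. Taking $c=x_m$ with $m\ge n$ shows that $\|x_n-x_1\|$ is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Its limit $q$ lies in every $C_n$, since these sets are closed and nested. Letting $n\to\infty$ in (3.7) gives

$$\|q-x_1\|^2+\|c-q\|^2\le\|c-x_1\|^2\qquad(c\in S).$$

So if $q\in S$, then $q$ is the unique point of $S$ nearest to $x_1$.

**Step 2** *The limit lies in $S$.* Since $\{\theta_n\}$ is bounded, $y_n\to q$. Taking $z=q$ in (3.6) then gives $v_n\to q$. By (3.5), we may restrict $n$ to a subsequence on which the bounded factors $\alpha_n(1-\alpha_n)$, $1-\beta_n$ and $r_n$ all stay away from $0$. For any $p\in S$, Lemma 3.1 gives

$$\alpha_n(1-\alpha_n)\|y_n-w_n\|^2\le\|y_n-p\|^2-\|v_n-p\|^2\to0.$$

Hence $w_n\to q$, so $z_n\to q$, and $q\in Tq$ by closedness. Finally, (3.1) and the continuity of $A$ give

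$$u_n=z_n+\frac{v_n-z_n}{1-\beta_n}\to q,\qquad b_n=\frac{z_n-u_n}{r_n}-Az_n\to-Aq.$$

By Lemma 2.3, $-Aq\in Bq$. Thus $q\in S$. □

Demiclosedness implies closedness, and the conditions $0\le\theta_n\le\theta<1$ and (ii)–(iv) imply (3.5). Theorem 3.3 therefore contains Theorem 3.4 of Cholamjiak et al. (2018) and shows that (i) can be deleted from it. Theorem 3.2 contains their Theorem 3.3.

We turn to hybrid mappings. For compact values, the next lemma is due to Cholamjiak and Cholamjiak (2016).

**Lemma 3.4** *Let $T:H\to CB(H)$ be hybrid with $F(T)\neq\emptyset$. Then $T$ is quasi-nonexpansive and $I-T$ is closed at $0$. If $T$ takes values in $K(H)$, then $I-T$ is demiclosed at $0$.*

*Proof* For $p\in F(T)$ we have $d(p,Tx)\le d_H(Tx,Tp)$ and $d(x,Tp)\le\|x-p\|$. So (1.1) gives $d_H(Tx,Tp)\le\|x-p\|$.

Now let $x_n\rightharpoonup q$, $w_n\in Tx_n$ and $x_n-w_n\to0$. By (1.1),

$$3d(w_n,Tq)^2\le\|x_n-q\|^2+\|w_n-q\|^2+d(x_n,Tq)^2.$$

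The sequences are bounded and $d(\cdot,Tq)$ is $1$-Lipschitz, so replacing $w_n$ by $x_n$ gives

$$d(x_n,Tq)^2\le\|x_n-q\|^2+o(1).\tag{3.8}$$

If $x_n\to q$, then $d(q,Tq)=0$, and $q\in Tq$ because $Tq$ is closed.

If $Tq$ is compact, choose $a_n\in Tq$ nearest to $x_n$ and pass to a subsequence with $a_n\to a\in Tq$. Then (3.8) gives

$$\|q-a\|^2=\lim_n\big(\|x_n-a\|^2-\|x_n-q\|^2\big)\le0,$$

so again $q\in Tq$. □

**Theorem 3.5** *Assume (H), with "hybrid" in place of "quasi-nonexpansive".*

(a) *If $T$ takes values in $K(H)$ and (i)–(iv) hold, then the sequence given by (1.2) and $x_{n+1}=v_n$ converges weakly to a point of $S$.*

(b) *If $C_1=H$ and (3.5) holds, then the sequence given by (1.2) and (1.3) converges strongly to $P_Sx_1$.*

*Proof* Combine Lemma 3.4 with Theorems 3.2 and 3.3. □

This recovers Theorems 3.5 and 3.6 of Cholamjiak et al. (2018). The second of these is stated for $CB(H)$, although the lemmas cited for it assume compact values. Part (b) covers it as stated.

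**Remark 3.6** The Cauchy argument in Step 1 is standard and appears in both Cholamjiak et al. (2018) and Uba (2026). Inequality (3.4) is the Hilbert space case of an estimate of López et al. (2012). Recovering $y_n-w_n\to0$ from $y_n-v_n\to0$ is the device of Lemmas 12 and 13 in Chancelier (2009). The proof of Theorem 3.2 uses the quasi-Fejér argument (Combettes 2001) and the uniqueness argument of Opial (1967).

The proof of Theorem 3.3 saves work in three places.

1. Inequality (3.7) gives both the convergence and the nearest point property. Unlike Cholamjiak et al. (2018) and Uba (2026), we need no preliminary lemma on the closedness or convexity of the solution set.
2. Step 2 examines only sequences that converge in norm to $q$. This removes weak cluster points and Browder's principle. It also removes the need to verify coherence or the NST-condition, which are statements about general bounded sequences.
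3. The limit is taken in the graph of $B$, which does not depend on $r_n$. Resolvents with different parameters are therefore never compared.

**Example 3.7** Closedness of $I-T$ cannot be omitted from Theorem 3.3. Take $H=C_1=\mathbb R$, $A=B=0$ and $\alpha=1$. Let $Tx=\{0\}$ for $x\le1$ and $Tx=\{(x+1)/2\}$ for $x>1$. Choose $\theta_n=\beta_n=0$, $\alpha_n=1/2$, $r_n=1$ and $x_1=2$. Then (H) and (3.5) hold, with $S=\{0\}$. By induction,

$$v_n=\frac{3x_n+1}{4},\qquad C_{n+1}=\Big(-\infty,\frac{7x_n+1}{8}\Big],\qquad x_n=1+\Big(\frac78\Big)^{n-1}.$$

Thus $x_n\to1\notin S$.

## 4 Applications

In this section, $T:H\to CB(H)$ is quasi-nonexpansive and satisfies Condition (A), and $I-T$ is closed at $0$. We take $C_1=H$ and $\alpha_n,\beta_n\in[0,1]$, and we assume (3.5). We use the fact that the subdifferential of a proper lower semicontinuous convex function is maximal monotone (Rockafellar 1970).

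### 4.1 Variational inequality problem

Let $C\subset H$ be nonempty, closed and convex, and put

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{for all }y\in C\}.$$

**Theorem 4.1** *Let $A:H\to H$ be $\alpha$-inverse strongly monotone, $r_n\in(0,2\alpha]$, and $\Omega=VI(C,A)\cap F(T)\neq\emptyset$. Then the sequence given by (1.2) and (1.3), with $P_C$ in place of $J_{r_n}^B$, converges strongly to $P_\Omega x_1$.*

*Proof* Let $B$ be the subdifferential of the indicator function of $C$. Then $J_r^B=P_C$ and $(A+B)^{-1}(0)=VI(C,A)$, so Theorem 3.3 applies. □

### 4.2 Convex minimization problem

Let $f:H\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient, where $L>0$. Let $g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous.

**Theorem 4.2** *Let $r_n\in(0,2/L]$ and $\Omega=\operatorname{argmin}(f+g)\cap F(T)\ne\emptyset$. Then the sequence given by (1.2) and (1.3), with $A=\nabla f$ and $B=\partial g$, converges strongly to $P_\Omega x_1$.*

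*Proof* The gradient $\nabla f$ is $1/L$-inverse strongly monotone (Baillon and Haddad 1977). The zeros of $\nabla f+\partial g$ are the minimizers of $f+g$ (Bauschke and Combettes 2011). Apply Theorem 3.3. □

## 5 Conclusion

Strong convergence of the modified inertial shrinking projection method follows from the estimate (3.2), the projection inequality, and one passage to the limit in norm. Under (H), it is enough that $I-T$ be closed at $0$ and that (3.5) hold. Summability of the inertial terms and demiclosedness are used only for the weakly convergent method, whose proof rests on the same estimate.

## References

Alvarez F, Attouch H (2001) An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal 9:3–11

Baillon JB, Haddad G (1977) Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. Isr J Math 26:137–150

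Bauschke HH, Chen J, Wang X (2012) A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639

Bauschke HH, Combettes PL (2001) A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math Oper Res 26:248–264

Bauschke HH, Combettes PL (2011) Convex analysis and monotone operator theory in Hilbert spaces. Springer, New York

Chancelier JP (2009) A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces. arXiv:0909.3393

Cholamjiak P, Cholamjiak W (2016) Fixed point theorems for hybrid multivalued mappings in Hilbert spaces. J Fixed Point Theory Appl 18:673–688

Cholamjiak W, Pholasa N, Suantai S (2018) A modified inertial shrinking projection method for solving inclusion problems and quasi-nonexpansive multivalued mappings. Comp Appl Math 37:5750–5774

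Combettes PL (2001) Quasi-Fejérian analysis of some optimization algorithms. In: Butnariu D, Censor Y, Reich S (eds) Inherently parallel algorithms in feasibility and optimization and their applications. Elsevier, Amsterdam, pp 115–152

Kimura Y, Takahashi W (2009) On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. J Math Anal Appl 357:356–363

Lions PL, Mercier B (1979) Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal 16:964–979

López G, Martín-Márquez V, Wang F, Xu HK (2012) Forward–backward splitting methods for accretive operators in Banach spaces. Abstr Appl Anal 2012:109236

Lorenz D, Pock T (2015) An inertial forward–backward algorithm for monotone inclusions. J Math Imaging Vis 51:311–325

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341–346

Opial Z (1967) Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Am Math Soc 73:591–597

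Passty GB (1979) Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J Math Anal Appl 72:383–390

Phuengrattana W, Suantai S (2011) On the rate of convergence of Mann, Ishikawa, Noor and SP-iterations for continuous functions on an arbitrary interval. J Comput Appl Math 235:3006–3014

Rockafellar RT (1970) On the maximal monotonicity of subdifferential mappings. Pac J Math 33:209–216

Takahashi W, Takeuchi Y, Kubota R (2008) Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J Math Anal Appl 341:276–286

Uba MO (2026) Perturbation-resilient inertial Krasnosel'skii-type hybrid retractions for generalized nonexpansive mappings. arXiv:2606.00528

Zhou Z, Tan B, Li S (2020) An inertial shrinking projection algorithm for split common fixed point problems. arXiv:2004.04321
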